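# A Multiplier-Free Proof of Strong Duality for Mixed Type Higher-Order Symmetric Programs over Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the strong duality theorem of Ahmad, Verma and Al-Homidan for mixed type nondifferentiable higher-order symmetric dual programs, under their four hypotheses and a sign condition that their proof uses tacitly. The Fritz John system is replaced by one inequality, obtained by differentiating the objective along feasible curves. The sign condition is automatic for nonnegative orthants, can fail for other cones, and is necessary for the conclusion. Thus dual feasibility and equality of the objective values are proved in every case in which the original assertion is true. Dual optimality follows when the weak duality hypotheses hold at all feasible points. A converse theorem under the mirrored hypotheses is also obtained.

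**Keywords:** higher-order symmetric duality; cone constraints; support function; feasible curves; strong duality

## 1. Introduction

A strong symmetric duality theorem turns an optimal solution of one program into a solution of its dual with the same value. Dantzig et al. [1] proved such a theorem for nonlinear programs, and Bazaraa and Goode [2] extended it to cones. Mangasarian [3] introduced higher-order duals, Mond and Schechter [4] treated symmetric programs with support functions, and Chen [5] studied higher-order symmetric duality under $\mathcal F$-convexity. Verma et al. [6] combined the Wolfe and Mond–Weir higher-order models. Ahmad, Verma and Al-Homidan [7] formulated the combined pair over cones, and Dubey et al. [8] later considered another unified model. Gaps in strong duality results for related multiobjective models were repaired by Agarwal et al. [9] and Yang et al. [10].

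The main result of [7] is its strong duality theorem (Theorem 2). The proof starts from eighteen Fritz John conditions with seven multipliers, and reaches the conclusion through twenty-three further numbered relations. We know of no other proof.

In this paper, the theorem is proved without a multiplier rule. The hypotheses allow the constraint vector $a$ to be prescribed along a curve in place of the variable $p$. At an optimal point, rescaling $a$ turns out to have no first-order cost, and it can always be used to restore the constraint $p^Ta\ge0$. That constraint can therefore be ignored, and all the conclusions are read off from one inequality. Only elementary calculus and separation of convex sets are needed.

Solving a gradient constraint by means of a nonsingular Hessian is a classical device in converse duality; see Hanson [11] and Mangasarian [12]. The cancellation in our derivative formula is the usual one for the Legendre transform. The contribution here is the rescaling argument, together with the exact range of validity of the theorem: as printed, it is false for some cones (Section 5.1), and we show that its conclusion holds precisely under the sign condition (S) below.

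## 2. Preliminaries

### 2.1. Definitions

(**a**) For a nonempty compact convex set $E$, write $s(x|E)=\max\{x^Tw:w\in E\}$.

(**b**) For a closed convex cone $C$, write $C^*=\{q:q^Tx\ge0\text{ for all }x\in C\}$.

(**c**) [5] Let $\mathcal F(x,u;\cdot)$ be sublinear, let $\phi(x)$ and $k(u,r)$ be differentiable, and put
$$\Delta=\phi(x)-\phi(u)-k(u,r)+r^T\nabla_rk(u,r),\qquad \Lambda=\mathcal F(x,u;\nabla\phi(u)+\nabla_rk(u,r)).$$
Then $\phi$ is *higher-order $\mathcal F$-convex* at $u$ with respect to $k$ if $\Delta\ge\Lambda$ for all $(x,r)$. It is *higher-order $\mathcal F$-pseudoconvex* there if $\Lambda\ge0$ implies $\Delta\ge0$ for all $(x,r)$.

### 2.2. Separation

We use two standard facts [13, Sections 11 and 14]. Disjoint nonempty closed convex sets, one of them compact, are strongly separated by a hyperplane. Also, $C^{**}=C$ for every closed convex cone $C$.

**Lemma 1.** *If $\xi^Tx+s(x|E)\ge0$ for all $x\in C$, then $\xi+w\in C^*$ for some $w\in E$.*

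**Proof.** Otherwise, separating $\xi+E$ from $C^*$ gives an $x$ with $\xi^Tx+s(x|E)<\inf_{q\in C^*}q^Tx$. Since $C^*$ is a cone, the infimum is $0$. Hence $x\in C^{**}=C$, contrary to the assumption. □

## 3. Higher-Order Mixed Type Symmetric Programs over Cones

For $i=1,2$, let $x^i,u^i,w^i,r^i\in\mathbb R^{n_i}$ and $y^i,v^i,z^i,p^i\in\mathbb R^{m_i}$. The data are:

- closed convex cones $C_i\subseteq\mathbb R^{n_i}$ and $K_i\subseteq\mathbb R^{m_i}$;
- nonempty compact convex sets $E_i\subset\mathbb R^{n_i}$ and $D_i\subset\mathbb R^{m_i}$;
- twice differentiable real functions $f^i(x^i,y^i)$, $g^i(x^i,y^i,p^i)$ and $h^i(u^i,v^i,r^i)$.

Put $\theta_1=0$, $\theta_2=1$ and
$$a^i=\nabla_{y^i}f^i(x^i,y^i)-z^i+\nabla_{p^i}g^i(x^i,y^i,p^i),$$
$$b^i=\nabla_{u^i}f^i(u^i,v^i)+w^i+\nabla_{r^i}h^i(u^i,v^i,r^i).$$
The programs of [7], where $K_1,K_2$ are called $C_3,C_4$, can be written as follows.

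**Primal Problem (MHP):** Minimize $G=G_1+G_2$, where
$$G_i=f^i(x^i,y^i)+s(x^i|E_i)-(y^i)^Tz^i+g^i-(p^i)^T\nabla_{p^i}g^i-\theta_i(y^i)^Ta^i,$$
subject to
$$x^i\in C_i,\quad z^i\in D_i,\quad -a^i\in K_i^*\qquad(i=1,2),\tag{1}$$
$$(p^i)^Ta^i\ge0\qquad(i=1,2),\tag{2}$$
$$(y^1)^Ta^1\ge0,\qquad y^2\ge0.\tag{3}$$

**Dual Problem (MHD):** Maximize $H=H_1+H_2$, where
$$H_i=f^i(u^i,v^i)-s(v^i|D_i)+(u^i)^Tw^i+h^i-(r^i)^T\nabla_{r^i}h^i-\theta_i(u^i)^Tb^i,$$
subject to
$$v^i\in K_i,\quad w^i\in E_i,\quad b^i\in C_i^*\qquad(i=1,2),\tag{4}$$
$$(r^i)^Tb^i\le0\qquad(i=1,2),\tag{5}$$
$$(u^1)^Tb^1\le0,\qquad u^2\ge0.\tag{6}$$

## 4. Remark

(A) The Mond–Weir block ($\theta=0$) and the Wolfe block ($\theta=1$) share no variables. An optimal solution is therefore optimal in each block. In the proofs we fix a block and drop its index.

(B) Hypothesis (iii) of Theorem 1 below collects hypotheses (v)–(viii) of [7, Theorem 1]. They are printed there with quantifiers over the cones, but are applied at the given feasible points, although $u^i$ and $y^i$ need not lie in those cones. We state them as they are applied. Example (c) in Section 5.1 shows that weak duality fails otherwise.

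## 5. Duality Theorems

Weak duality is needed only for the final optimality assertions of Theorems 2 and 3. Its proof is that of [7], condensed.

**Theorem 1.** *(Weak Duality) Let $(x,y,z,p)$ and $(u,v,w,r)$ be feasible for (MHP) and (MHD), respectively. Consider $f^i(\cdot,v^i)+(\cdot)^Tw^i$ at $u^i$ with respect to $h^i$, and $-f^i(x^i,\cdot)+(\cdot)^Tz^i$ at $y^i$ with respect to $-g^i$. Assume that*

(i) *for $i=1$, both functions are higher-order $\mathcal F$-pseudoconvex;*

(ii) *for $i=2$, both functions are higher-order $\mathcal F$-convex;*

(iii) *$\mathcal F(x^i,u^i;b^i)\ge-(u^i+r^i)^Tb^i$ and $\mathcal F(v^i,y^i;-a^i)\ge(y^i+p^i)^Ta^i$ for $i=1,2$.*

*Then $G(x,y,z,p)\ge H(u,v,w,r)$.*

**Proof.** In either block, (iii) and the constraints give $\mathcal F(x,u;b)\ge-\theta u^Tb$ and $\mathcal F(v,y;-a)\ge\theta y^Ta$. By (i) or (ii),
$$f(x,v)+x^Tw-f(u,v)-u^Tw-h+r^T\nabla_rh\ge-\theta u^Tb,$$
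$$-f(x,v)+v^Tz+f(x,y)-y^Tz+g-p^T\nabla_pg\ge\theta y^Ta.$$
Adding these and using $x^Tw\le s(x|E)$ and $v^Tz\le s(v|D)$ gives $G_i\ge H_i$. □

The next lemma says that $a=a(x,y,z,p)$ can be prescribed in place of $p$. For $C^2$ data it follows from the ordinary implicit function theorem; see Halkin [14] for implicit functions without continuous differentiability. We include a direct proof.

**Lemma 2.** *Fix $(\bar x,\bar y,\bar z,\bar p)$, let $\bar a$ be the value of $a$ there, and let $M=\nabla_{pp}g(\bar x,\bar y,\bar p)$ be positive or negative definite. Given vectors $\dot x,\dot y,\dot z,\dot a$, define $\dot p$ by*
$$a_x\dot x+a_y\dot y-\dot z+M\dot p=\dot a,\tag{7}$$
*where $a_x,a_y$ are the partial Jacobians at the fixed point. Then, for small $t>0$, there is $p(t)=\bar p+t\dot p+o(t)$ with*
$$a(\bar x+t\dot x,\ \bar y+t\dot y,\ \bar z+t\dot z,\ p(t))=\bar a+t\dot a.$$

**Proof.** By (7) and the differentiability of $a$,
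$$R_t(q)=t^{-1}\big[a(\bar x+t\dot x,\bar y+t\dot y,\bar z+t\dot z,\bar p+t\dot p+tq)-\bar a\big]-\dot a$$
tends to $Mq$ uniformly on $\|q\|\le1$ as $t\downarrow0$. Since $a$ is a gradient in $p$, we have $R_t=\nabla\Phi_t$ for a real function $\Phi_t$. If $M$ is positive definite and $t$ is small, then $q^TR_t(q)>0$ on $\|q\|=1$. Hence $\Phi_t$ attains its minimum over the ball at an interior point $q_t$. If $M$ is negative definite, use the maximum. In both cases $R_t(q_t)=0$, so $Mq_t\to0$ and $q_t\to0$. Take $p(t)=\bar p+t\dot p+tq_t$. □

Hypotheses (i)–(iv) and conclusions (I), (II) of the next theorem are those of [7, Theorem 2].

**Theorem 2.** *(Strong Duality) Let $(\bar x,\bar y,\bar z,\bar p)$ be optimal for (MHP). Let $\bar a^i$, $M^i$ and $\eta^i$ be the values at this point of*
$$a^i,\qquad \nabla_{p^ip^i}g^i,\qquad \nabla_{y^i}g^i-\nabla_{p^i}g^i+(\nabla_{y^iy^i}f^i)\,p^i,$$
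*respectively. Assume that*

(i) *$M^1$ is positive or negative definite, and $M^2$ is negative definite;*

(ii) *$\bar a^1\ne0$ and $\bar a^2\ne0$;*

(iii) *$(\bar p^1)^T\bar a^1=0\Rightarrow\bar p^1=0$, and $(\bar y^2)^T\eta^2=0\Rightarrow\bar p^2=0$;*

(iv) *at $(\bar x^i,\bar y^i,0)$, we have $g^i=h^i$ and $\nabla_{x^i}g^i=\nabla_{r^i}h^i$ for $i=1,2$, and $\nabla_{y^1}g^1=\nabla_{p^1}g^1$.*

*Then there exists $\bar w$ such that*

(I) *$(\bar x,\bar y,\bar w,\bar r=0)$ is feasible for (MHD), and*

(II) *$G(\bar x,\bar y,\bar z,\bar p)=H(\bar x,\bar y,\bar w,0)$,*

*if and only if*
$$\bar x^2\ge0\quad\text{and}\quad(\bar y^2)^T\bar a^2\le0.\tag{S}$$
*In that case, $(\bar x,\bar y,\bar w,0)$ is optimal for (MHD) provided that the hypotheses of Theorem 1 hold for all feasible pairs.*

Condition (S) follows from (1) and (3) whenever $C_2\subseteq\mathbb R^{n_2}_+$ and $\mathbb R^{m_2}_+\subseteq K_2$. The proof in [7] uses its first part in asserting constraint (15) of that paper, and its second part in passing from (41) to (43).

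**Proof.** Conclusion (I) includes $\bar x^2\ge0$ and $\bar y^2\in K_2$. Since $-\bar a^2\in K_2^*$, it implies (S).

Conversely, assume (S) and fix a block. Put
$$\xi=\nabla_x\big(f+g+\bar p^T\nabla_yf\big)(\bar x,\bar y,\bar p),\qquad\varphi(x)=\xi^Tx+s(x|E).$$
For $x\in C$, $z\in D$, $c\in K^*$, $\lambda\in\mathbb R$ and any $\dot y$, take the curve of Lemma 2 with
$$\dot x=x-\bar x,\qquad\dot z=z-\bar z,\qquad\dot a=\lambda\bar a-c.$$
It satisfies (1) for small $t>0$, because $C$ and $D$ are convex and $-a=(1+t\lambda)(-\bar a)+tc\in K^*$.

When $g-p^T\nabla_pg$ is differentiated along the curve, the terms $\pm\dot p^T\nabla_pg$ cancel. Substituting $\nabla_pg=a+z-\nabla_yf$, we find that $G_i-s(\cdot|E)$ has right derivative
$$\xi^T\dot x+[\eta+(1-\theta)\bar a]^T\dot y-(\bar y+\bar p)^T\dot z-(\bar p+\theta\bar y)^T\dot a$$
at $t=0$. By convexity, the support function increases by at most $t[s(x|E)-s(\bar x|E)]$. Hence, if the curve also satisfies (2) and (3) for small $t>0$, optimality gives
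$$\varphi(x)-\varphi(\bar x)+[\eta+(1-\theta)\bar a]^T\dot y+(\bar y+\bar p)^T(\bar z-z)+(\bar p+\theta\bar y)^Tc\ \ge\ \lambda(\bar p+\theta\bar y)^T\bar a.\tag{8}$$

If $\bar p^T\bar a>0$, then (2) holds for small $t$, whatever $\lambda$ is. If $\bar p^T\bar a=0$, then (7) gives
$$p^Ta=t\big(\lambda\,\bar a^TM^{-1}\bar a+\kappa\big)+o(t),\tag{9}$$
where $\kappa$ is linear in $(\dot x,\dot y,\dot z,c)$ and independent of $\lambda$. By (i) and (ii), $\bar a^TM^{-1}\bar a\ne0$. So in both cases *some choice of $\lambda$ secures* (2).

*Step 1: the right side of* (8) *vanishes.* We claim that
$$(\bar p+\theta\bar y)^T\bar a=0.\tag{10}$$
Take $x=\bar x$, $z=\bar z$ and $c=\dot y=0$. Then (3) is preserved, $\kappa=0$, and the left side of (8) is zero.

- If $\bar p^T\bar a>0$, both $\lambda=1$ and $\lambda=-1$ are allowed, and (10) follows.
- If $\bar p^T\bar a=0$ and $\theta=0$, there is nothing to prove.
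- If $\bar p^T\bar a=0$ and $\theta=1$, then $M$ is negative definite, so (9) allows $\lambda=-1$. Now (8) gives $\bar y^T\bar a\ge0$, and (S) gives (10).

Thus (8) does not depend on $\lambda$, which we may choose to secure (2). Consequently (8) holds, with right side zero, whenever
$$\bar a^T\dot y>\bar y^Tc\quad(\text{if }\theta=0),\qquad\qquad\bar y+\dot y\ge0\quad(\text{if }\theta=1).$$
Indeed, for any $\lambda$ these conditions secure (3) for small $t$. For $\theta=1$ this is convexity, and for $\theta=0$ it follows from
$$y^Ta=(1+t\lambda)\bar y^T\bar a+t(\bar a^T\dot y-\bar y^Tc)+O(t^2).$$

*Step 2: $\bar p=0$.* For $\theta=0$, use (10) and (iii). For $\theta=1$, take $x=\bar x$, $z=\bar z$, $c=0$ and $\dot y=\pm\bar y$ in (8). This gives $\bar y^T\eta=0$, and (iii) applies again.

*Step 3: the dual solution.* If $\theta=1$, take $\dot y=0$. If $\theta=0$, then $\eta=0$ by (iv), and we let $\bar a^T\dot y$ decrease to $\bar y^Tc$, which is possible as $\bar a\ne0$. In both cases (8) becomes
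$$\varphi(x)-\varphi(\bar x)+\bar y^T(\bar z-z)+\bar y^Tc\ge0\qquad(x\in C,\ z\in D,\ c\in K^*).\tag{11}$$
Starting from $(x,z,c)=(\bar x,\bar z,0)$, vary one argument at a time.

- Varying $c$ gives $\bar y\in K^{**}=K$.
- Varying $z$ gives $\bar y^T\bar z=s(\bar y|D)$.
- Taking $x=0$ and $x=2\bar x$ gives $\varphi(\bar x)=0$. Hence $\varphi\ge0$ on $C$.

By Lemma 1, there is $\bar w\in E$ with $\bar b:=\xi+\bar w\in C^*$. Then $0\le\bar x^T\bar b\le\varphi(\bar x)=0$, so
$$\bar x^T\bar b=0,\qquad\bar x^T\bar w=s(\bar x|E).$$
By $\bar p=0$ and (iv), $\bar b$ is the value of $b$ at $(\bar x,\bar y,\bar w,0)$. These relations and $\bar x^2\ge0$ give (4)–(6), which is (I). Since $\theta\bar y^T\bar a=0$ by (10), they also give, with (iv),
$$G_i=f(\bar x,\bar y)+s(\bar x|E)-s(\bar y|D)+g(\bar x,\bar y,0)=H_i.$$
Summing over the blocks gives (II). The last assertion follows from (II) and Theorem 1. □

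**Theorem 3.** *(Converse Duality) Let $(\bar u,\bar v,\bar w,\bar r)$ be optimal for (MHD). Assume that, at this point,*

(i) *$\nabla_{r^1r^1}h^1$ is positive or negative definite, and $\nabla_{r^2r^2}h^2$ is positive definite;*

(ii) *$\bar b^1\ne0$ and $\bar b^2\ne0$;*

(iii) *$(\bar r^1)^T\bar b^1=0\Rightarrow\bar r^1=0$, and $(\bar u^2)^T[\nabla_{u^2}h^2-\nabla_{r^2}h^2+(\nabla_{u^2u^2}f^2)\bar r^2]=0\Rightarrow\bar r^2=0$;*

*and that*

(iv) *at $(\bar u^i,\bar v^i,0)$, we have $h^i=g^i$ and $\nabla_{v^i}h^i=\nabla_{p^i}g^i$ for $i=1,2$, and $\nabla_{u^1}h^1=\nabla_{r^1}h^1$.*

*Then some $(\bar u,\bar v,\bar z,0)$ is feasible for (MHP) with value $H(\bar u,\bar v,\bar w,\bar r)$ if and only if $\bar v^2\ge0$ and $(\bar u^2)^T\bar b^2\ge0$. Such a point is optimal if the hypotheses of Theorem 1 hold for all feasible pairs.*

**Proof.** In each block put $\tilde f(v,u)=-f(u,v)$, $\tilde g(v,u,r)=-h(u,v,r)$ and $\tilde h(y,x,p)=-g(x,y,p)$. Interchange $C$ with $K$, and $E$ with $D$. Then $(a,b,G,H)$ becomes $(-b,-a,-H,-G)$, and the two feasible sets are exchanged. Apply Theorem 2 to the new pair, and then Theorem 1 to the original pair. □

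These hypotheses are the mirror images of those of Theorem 2. The version printed in [7, Theorem 3] differs in the sign of $\nabla_{r^2r^2}h^2$ and in several symbols in (ii) and (iv), which there combine vectors of different dimensions unless $n_i=m_i$. We make no claim about that version.

### 5.1. Examples

All variables are scalars and $E_i=D_i=\{0\}$. All cones are $\mathbb R_+$ unless stated otherwise. Block indices on variables are omitted, so exponents on variables denote powers.

Examples (a) and (b) show that either part of (S) can fail under (i)–(iv). In both, take $g^i=-p^2/2$, $h^i=0$ and $f^1=-y-y^2/2$. In the first block,
$$a=-(1+y+p),\qquad G_1=-y-y^2/2+p^2/2.$$
If $a=0$, then $G_1=1/2$. If $a<0$, feasibility forces $p\le0$ and $-1<y\le0$, so $G_1\ge0$. The origin is therefore optimal in this block, with $\bar a=-1$.

(**a**) Let $f^2=-y-y^2/2$ and $C_2=-\mathbb R_+$. Then $G_2=(y+p)^2/2$, so $(\bar x,\bar y,\bar p)=(-1,0,0)$ is optimal in the second block, with $\bar a=-1$. Conclusion (I) fails because $\bar x<0$.

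(**b**) Let $f^2=y$ and $K_2=-\mathbb R_+$. Then $a=1-p$, and the second block has constraints $x,y\ge0$ and $0\le p\le1$. Since $G_2=yp+p^2/2$, the point $(\bar x,\bar y,\bar p)=(0,1,0)$ is optimal, with $\bar a=1$. Conclusion (I) fails because $\bar y\notin K_2$.

In both examples $M^i=-1$, $\bar a^i\ne0$ and $\bar p^i=0$, and every quantity in (iv) is zero. Thus hypotheses (i)–(iv) of Theorem 2 hold.

(**c**) For Remark (B), let $f^1=-x^2$, let $f^2,g^i,h^i$ vanish, and put $\mathcal F(x,u;\psi)=\min\{u,0\}\psi$. Take $x=2$ and $u=-1$ in the first block, and all other variables zero. Both points are feasible, and (i), (ii) of Theorem 1 hold. Inequalities (v)–(viii) of [7] hold for all arguments in the cones, since $\mathcal F$ vanishes there and $p=r=0$. Nevertheless, $G=-4<-1=H$.

## 6. Special Cases

(i) If $C_2\subseteq\mathbb R^{n_2}_+$ and $\mathbb R^{m_2}_+\subseteq K_2$, then (I) and (II) follow from hypotheses (i)–(iv) of Theorem 2 alone, for arbitrary $C_1$ and $K_1$. This covers the programs over nonnegative orthants; compare [6].

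(ii) Suppose that $y^2\ge0$ and $u^2\ge0$ are read in the cone orders, that is, as $y^2\in K_2$ and $u^2\in C_2$. The proof is unchanged, since it uses only that $\{y:y\ge0\}$ is a convex cone. Condition (S), read in the same way, is then automatic. So (I) and (II) follow from (i)–(iv) for all closed convex cones.

(iii) Omitting the second block and its hypotheses gives the Mond–Weir-type theorem over arbitrary closed convex cones, with no sign condition. Omitting the first block gives the Wolfe-type theorem under (S).

## 7. Conclusions

Strong duality for (MHP) and (MHD) has been derived from the single inequality (8), without multipliers or additional smoothness. Under the four hypotheses of [7], condition (S) is necessary and sufficient for conclusions (I) and (II). Their proof uses only local optimality, and does not require the cones to have interior points.
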